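# LOWER BOUNDS FOR RANDOM-EFFECTS DENSITIES UNDER UNKNOWN NOISE OF ARBITRARY SHAPE: THE ROLE OF EQUALLY SPACED TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$ with $N$ individuals, a fixed number $J$ of times, and i.i.d. errors of unknown density $f_\varepsilon$. For equally spaced times, Mabon (2014) bounded the $\mathbb L^2$ risk for the densities of $\alpha_k$ and $\beta_k$ with no condition on the shape of the Fourier transform $f_\varepsilon^*$, other than the absence of zeros. Estimating the noise adds to her bounds a term in $|f_\varepsilon^*|^{-8}$. We show that, in this generality and for distinct times, no estimator can lower the power 8, and that this power is attainable if and only if two disjoint pairs of times have the same sum. For the slope, no finite power is attainable with three distinct times, or with almost any design. We then find the minimax rate for every design, over a class defined by a source condition, a bound on the level sets of $|f_\varepsilon^*|$ and a Sobolev condition of low order. This rate depends on the additive relations among the times, whereas the rate for known noise does not. Results for the intercept assume symmetric errors and an observation at time 0.

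**Keywords.** Deconvolution. Linear mixed-effects model. Minimax lower bound. Oracle inequality. Source condition. Sidon set.

## 1. Introduction

Longitudinal data are often described by giving each individual a line of its own:

$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J.\tag{1}$$

We work under the following assumptions.

- **(A1)** The times $t_1,\dots,t_J$, $J\ge2$, are known and do not depend on $N$.
- **(A2)** The errors are i.i.d. with a density $f_\varepsilon$ whose Fourier transform $f_\varepsilon^*$ has no real zero.
- **(A3)** The pairs $\theta_k=(\alpha_k,\beta_k)$ are i.i.d. and independent of the errors.

The goal is to estimate a density $f\in\mathbb L^2(\mathbb R)$ in one of two problems.

- **Slope.** The number $\Delta>0$ is a difference of two of the times, and $f$ is the density of $\Delta\beta_k$. This is $f_\beta$ up to a known change of scale. We set $p=2$.
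- **Intercept.** One of the times is $0$, the errors are symmetric, and $f=f_\alpha$. We set $p=1$.

Both are deconvolution problems. Optimal rates for known noise go back to Fan (1991). Neumann (1997) and Johannes (2009) give upper and lower bounds when a separate sample of the noise is observed. Repeated measurements are treated by Li and Vuong (1998) and Delaigle et al. (2008). Kappus and Mabon (2014) obtain adaptive estimators without prescribing how $f_\varepsilon^*$ decays.

For Model (1), deconvolution estimators were built by Comte and Samson (2012) and Dion (2014). Arellano and Bonhomme (2012) and Botosaru and Powell (2026) study identification and estimation in more general panels. The closest work is Mabon (2014), who takes equally spaced times and $J\ge6$. Write $\psi=|f_\varepsilon^*|$ and

$$B_P(N,m)=\int_{|u|>m}|f^*(u)|^2du+\frac1N\int_{-m}^m\frac{du}{\psi(u)^{2p}}+\frac1N\int_{-m}^m\frac{|f^*(u)|^2}{\psi(u)^P}\,du.\tag{2}$$

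Her Propositions 2.1 and 2.2 bound the risk at cutoff $m$ by a multiple of $B_8(N,m)$, whatever the shape of $\psi$. Her Theorems 3.1 and 3.2 select $m$ from the data at a logarithmic cost. The power 8 comes from the statistic $Y_{k,4}-Y_{k,3}-Y_{k,2}+Y_{k,1}$, whose characteristic function is $\psi^4$. Yet any three times already give a linear combination free of $\theta_k$. One could therefore expect a smaller power, and expect equal spacing to be only a convenience.

We prove that both expectations fail as long as the shape of $\psi$ is left free. For distinct times, no power below 8 is attainable, and 8 is attainable exactly when two disjoint pairs of times have equal sums (Theorem 4.1). Thus four equally spaced times suffice, while for the slope three give no finite power. Theorem 4.2 gives the minimax rate for every design over the class (8) below, whose parameters satisfy $\delta,\gamma>1/2$ and $0<\tau<\delta/(J+1)$. We know of no published lower bound for Model (1) with unknown noise. Rates governed by arithmetic occur, for a different reason, in the boxcar problem of Johnstone and Raimondo (2004).

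The lower bounds multiply the error density by $1+2\eta\cos\lambda x$ and the target by $1+2\rho\cos\lambda x$. Such perturbations are standard (Meister, 2009), and offsetting a change of the noise by a change of the target is the idea of Neumann (1997). Here the offset must hold for the joint law of all $J$ observations. For band-limited densities and large $\lambda$, this law sees $(\eta,\rho)$ only through monomials indexed by the relations with coefficients $\pm1$ among the times.

Section 2 describes these relations and builds an estimator from them. Section 3 gives a data-driven version. Section 4 contains the lower bounds and the rates. Proofs are gathered in Section 5.

## 2. Statistical model and estimation procedure

### 2.1. Notations.

We write $\varphi^*(u)=\int e^{\mathrm iu\cdot x}\varphi(x)dx$, and $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$. Constants denoted by $C$, or hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the design and on fixed parameters, but not on $N$ or on the unknown laws.

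Let $X$ be the $J\times2$ matrix with rows $x_j=(1,t_j)$, so that $Y_k=X\theta_k+\varepsilon_k$. Put $c=(0,\Delta)$ for the slope and $c=(1,0)$ for the intercept. In both cases $f$ is the density of $c\cdot\theta_k$.

### 2.2. Three integers attached to the design.

The length $|s|$ of $s\in\{-1,0,1\}^J$ is its number of nonzero entries. Let

$$S(v)=\{s\in\{-1,0,1\}^J\setminus\{0\}:X^\top s=v\}.$$

The smallest length in $S(c)$ is $p$. With $\min\emptyset=\infty$, define

$$q=\min\{|s|:s\in S(c),\ |s|>p\},\qquad r=\min\{|s|:s\in S(0)\}.$$

By parity, $q\ge p+2$ and $r$ is even. The number $r/2$ is the smallest common size of two disjoint groups of times with equal sums. So $r=2$ means that a time is repeated, and $r\ge6$ means that the times form a weak Sidon set.

If $\sum_js_j=0$, then $s\cdot\varepsilon_k$ has characteristic function $\psi^{|s|}$. In the intercept problem this holds for every $s$, because $f_\varepsilon^*=\psi$. Choose $s_0\in S(0)$ of length $r$, and $s_1,s_2\in S(c)$ of lengths $p,q$. The characteristic functions $\varphi_l$ of $s_l\cdot Y_k$ are

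$$\varphi_0=\psi^r,\qquad\varphi_1=f^*\psi^p,\qquad\varphi_2=f^*\psi^q.\tag{3}$$

### 2.3. Estimation of $f_\alpha$ and $f_\beta$.

Let $\hat\varphi_l(u)=N^{-1}\sum_ke^{\mathrm ius_l\cdot Y_k}$ and $e_N=N^{-1/2}$. By (3), $\psi$ can be recovered from $\varphi_0$ or from $\varphi_2/\varphi_1$. At each frequency we use the stronger signal:

$$\hat\psi=\begin{cases}(|\hat\varphi_0|+e_N)^{1/r}&\text{if }|\hat\varphi_0|\ge|\hat\varphi_2|,\\[4pt]\left(\dfrac{|\hat\varphi_2|+e_N}{|\hat\varphi_1|+e_N}\right)^{1/(q-p)}&\text{otherwise.}\end{cases}\tag{4}$$

If only one of $q,r$ is finite, we always use the corresponding line. If neither is, we set $\hat\psi=1$. Regularization at level $N^{-1/2}$ follows Neumann (1997).

Let $\tilde f^*(u)$ be the projection of $\hat\varphi_1(u)/\hat\psi(u)^p$ on the closed unit disc. Set

$$Q_N=\min\left\{|f^*|^2,\ \frac{|f^*|^2}{N\psi^{2r}},\ \frac1{N\psi^{2q}}\right\},$$

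where entries with an infinite exponent are omitted.

**Proposition 2.1.** *Under (A1)–(A3), in either problem, there is a numerical constant $C$ such that for all $u\in\mathbb R$*

$$\mathbb E|\tilde f^*(u)-f^*(u)|^2\le C\left(\frac1{N\psi(u)^{2p}}+Q_N(u)\right).\tag{5}$$

When $r<\infty$, the inverse Fourier transform of $\tilde f^*\mathbb 1_{[-m,m]}$ therefore has risk at most $CB_{2r}(N,m)$. The third entry of $Q_N$ has no counterpart in (2), and it is needed to reach the minimax rate.

## 3. Adaptive estimation

Since $\psi$ may be far from monotone, we select frequencies one at a time by thresholding the empirical characteristic function. This device is used by Ammous et al. (2023); see also Duval and Kappus (2018). Fix $\kappa>0$, put $z_N=2\sqrt{(\kappa+1)\log N/N}$, and define $\hat f$ by

$$\hat f^*(u)=\tilde f^*(u)\,\mathbb 1\{|\hat\varphi_1(u)|\ge2z_N,\ |u|\le N^\kappa\}.\tag{6}$$

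**Theorem 3.1.** *Under (A1)–(A3), in either problem, there is $C$ depending only on $\kappa$ such that for $N\ge2$*

$$\mathbb E\|\hat f-f\|^2\le C\left(\int\min\left\{|f^*|^2,\frac{\log N}{N\psi^{2p}}\right\}+\int Q_N+\int_{|u|>N^\kappa}|f^*|^2+\frac1N\right).\tag{7}$$

If $r<\infty$, the right-hand side is at most $C\log N\inf_{1\le m\le N^\kappa}B_{2r}(N,m)$. An oracle inequality of Mabon's type thus holds whenever $r\le4$. In (7), the cost $\int Q_N$ of estimating the noise carries no logarithm.

## 4. Lower bounds

### 4.1. The eighth power.

Call $P>0$ *attainable* if, for all $m>0$ and $\iota>0$, there are estimators $\check f_N$ and a constant $C$ such that

$$\mathbb E\|\check f_N-f\|^2\le CN^\iota B_P(N,m)$$

for all $N$ and all laws satisfying the assumptions of the problem. The factor $N^\iota$ leaves room for any power of $\log N$.

**Theorem 4.1.** *Assume that the times are distinct. Let $q^\sharp=q+1$ for the slope and $q^\sharp=2q$ for the intercept. Every $P\ge2r$ is attainable, and no $P<2\min(r,q^\sharp)$ is attainable. In particular:*

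1. *no $P<8$ is attainable;*
2. *$P=8$ is attainable if and only if two disjoint pairs of times have the same sum;*
3. *no $P$ is attainable if $q=r=\infty$.*

The three statements follow from the first one because $r\ge4$ is even and $q^\sharp\ge5$. For the slope, $q=r=\infty$ whenever $J\le3$. The same holds when the times are linearly independent over $\mathbb Q$, hence for Lebesgue-almost every design, however large $J$ is.

### 4.2. Minimax rates.

Let $\mathcal P=\mathcal P(\delta,\gamma,\tau,L)$ be the set of laws that satisfy the assumptions of the problem and

$$\int|f^*|^2\psi^{-2\delta/\gamma}\le L,\qquad\sup_{0<x\le1}x^{1/\gamma}\operatorname{Leb}\{\psi\ge x\}\le L,\qquad\int|f^*(u)|^2|u|^{2\tau}du\le L.\tag{8}$$

The first condition is the polynomial source condition used by Johannes (2009). The second limits the size of the level sets of $\psi$, but not their position. The third keeps the relevant frequencies in a polynomial range. If $\psi(u)\asymp(1+u^2)^{-\gamma/2}$ and $\tau\le\delta$, then (8) amounts, up to the value of $L$, to a Sobolev condition of order $\delta$ on $f$.

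Define the minimax risks for unknown and known noise,

$$\mathcal R_N=\inf_{\check f}\sup_{\mathcal P}\mathbb E\|\check f-f\|^2,\qquad\mathcal R_N^0=\sup_{f_\varepsilon}\inf_{\check f}\sup_{\mathcal P(f_\varepsilon)}\mathbb E\|\check f-f\|^2,$$

where $\mathcal P(f_\varepsilon)$ is the part of $\mathcal P$ with error density $f_\varepsilon$. Put

$$D_j=2\delta+2j\gamma+1,\qquad D=\operatorname{median}(D_p,\ 2r\gamma,\ D_q).$$

**Theorem 4.2.** *Let $\delta>1/2$, $\gamma>1/2$, $L>0$ and $0<\tau<\delta/(J+1)$. In either problem, as $N\to\infty$, we have $\mathcal R_N^0\asymp N^{-2\delta/D_p}$ and*

$$\mathcal R_N\asymp\begin{cases}N^{-2\delta/D}&\text{if }2r\gamma\ne D_p,\\(N/\log N)^{-2\delta/D}&\text{if }2r\gamma=D_p.\end{cases}$$

*For $D=\infty$ this means $\mathcal R_N\asymp1$. If $2r\gamma\ge D_p$, the estimator (6) with any $\kappa\ge1/(2\tau)$ attains this rate without knowledge of $\delta$, $\gamma$ or $L$.*

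#### 4.2.1. Discussion of the rates.

Not knowing the noise leaves the rate unchanged exactly when $2r\gamma<D_p$. For the slope with at least four equally spaced times, this reads $\delta>2\gamma-1/2$. Table 1 lists some designs.

| Target | Times | $q$ | $r$ | $D$ |
|---|---|---|---|---|
| Slope | one time repeated | $\ge4$ | $2$ | $2\delta+4\gamma+1$ |
| Slope | $1,\dots,J$, $J\ge4$ | $\ge4$ | $4$ | $\max(2\delta+4\gamma+1,\ 8\gamma)$ |
| Slope | $0,1,2,4,7,12$ | $4$ | $6$ | $\operatorname{median}(2\delta+4\gamma+1,\ 12\gamma,\ 2\delta+8\gamma+1)$ |
| Slope | $0,1,4,6$ | $4$ | $\infty$ | $2\delta+8\gamma+1$ |
| Slope | $1,2,3$, or $1,2,4,\dots,2^{J-1}$ | $\infty$ | $\infty$ | $\infty$ |
| Intercept | $0,\dots,J-1$, $J\ge4$ | $3$ | $4$ | $\operatorname{median}(2\delta+2\gamma+1,\ 8\gamma,\ 2\delta+6\gamma+1)$ |

TABLE 1. The exponent $D$ of Theorem 4.2, with $\Delta=1$ for the slope.

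The second row is the exponent that $B_8$ yields for ordinary smooth noise, since the last term of (2) is then $O(m^{2(4\gamma-\delta)_+}/N)$. (Table 1 of Mabon (2014) prints $\delta/(2\gamma)$ where this calculation gives $\delta/(4\gamma)$.)

The laws in our lower bounds have symmetric errors, independent $\alpha_k$ and $\beta_k$, and moments of all orders. Their $\psi$ is not monotone, so we claim nothing about the smaller class in which $\psi(u)\asymp(1+u^2)^{-\gamma/2}$. We also leave open the best attainable power when $q^\sharp<r$, and adaptation without a logarithmic loss when $2r\gamma<D_p$.

## 5. Proofs

### 5.1. Proof of Proposition 2.1.

We omit $u$, and set $\varphi_l=\hat\varphi_l=0$ when $s_l$ does not exist. Let $T=1+e_N^{-1}\sum_l|\hat\varphi_l-\varphi_l|$. Lemma A.1 gives $\mathbb ET^6\le C$, and the triangle inequality gives

$$T^{-1}\le\frac{|\hat\varphi_l|+e_N}{|\varphi_l|+e_N}\le T.$$

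On the first line of (4), $\hat\psi^r\ge\psi^r/T$. On the second, $\hat\psi^{q-p}\ge\psi^{q-p}/T^2$, because $|\varphi_2|+e_N\ge\psi^{q-p}(|\varphi_1|+e_N)$. As $q-p\ge2$, we have $\psi/\hat\psi\le T$ in every case.

Put $W=|(\psi/\hat\psi)^p-1|$ and $V=\max(|\varphi_0|,|\varphi_2|)$. We claim that

$$W\le CT^{p+1}\min(1,e_N/V).$$

If $V\le8Te_N$, this follows from $W\le T^p$. Otherwise, the index $l\in\{0,2\}$ selected in (4) satisfies $|\varphi_l|\ge V-Te_N\ge V/2$, and $|\varphi_1|\ge|\varphi_2|$. Each ratio $(|\hat\varphi|+e_N)/|\varphi|$ that occurs in $\hat\psi/\psi$ is then within $2Te_N/V\le1/4$ of 1. Hence $W\le CTe_N/V$, which proves the claim.

Since $|f^*|\le1$, the projection does not increase the error. Also $|f^*|\min(1,e_N/V)=Q_N^{1/2}$ by (3). Thus

$$|\tilde f^*-f^*|\le|\hat\varphi_1-\varphi_1|\hat\psi^{-p}+|f^*|W\le CT^{3}\big(e_N\psi^{-p}+Q_N^{1/2}\big).$$

Squaring and taking expectations gives (5). □

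### 5.2. Proof of Theorem 3.1.

Fix $|u|\le N^\kappa$. By Lemma A.1, $|\hat\varphi_1-\varphi_1|\le z_N$ outside an event of probability at most $4N^{-\kappa-1}$. On that exceptional event the squared error is at most 4. Off it, a kept frequency has $|\varphi_1|\ge z_N$ and a discarded one has $|\varphi_1|\le3z_N$. So

$$\mathbb E|\hat f^*-f^*|^2\le\mathbb 1_{\{|\varphi_1|\ge z_N\}}\mathbb E|\tilde f^*-f^*|^2+\mathbb 1_{\{|\varphi_1|\le3z_N\}}|f^*|^2+16N^{-\kappa-1}.$$

Let $U=\min(|f^*|^2,z_N^2\psi^{-2p})$. If $|\varphi_1|\ge z_N$, then $N^{-1}\psi^{-2p}\le U$. If $|\varphi_1|\le3z_N$, then $|f^*|^2\le9U$. Apply (5), integrate over $u$, and use Plancherel's formula. □

### 5.3. A family of laws.

Let $\chi$ be smooth, even, positive on $(-1/2,1/2)$ and zero elsewhere. Define $g$ by $g^*=\chi*\chi/\int\chi^2$. Then $g$ is an even probability density in the Schwartz class, positive almost everywhere. Its transform $g^*$ is positive on $(-1,1)$ and zero elsewhere. Let $h$ be the density on $\mathbb R^2$ with $h^*(v)=g^*(2v_1/|c|)\,g^*(2v_2/|c|)$, so that $h^*(uc)=g^*(2u)$.

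Call a trigonometric polynomial $a(x)=\sum_{n\in\mathbb Z}a_ne^{\mathrm inx}$ *admissible* if $a_0=1$, $a_n=a_{-n}\ge0$, and $a\ge1/2$ on $\mathbb R$. For admissible $a$ and $b$, give the errors the density $g(x)a(x)$ and give $\theta_k$ the density $h(\theta)b(c\cdot\theta)$. Then

$$\psi(u)=\sum_na_ng^*(u-n),\qquad f^*(u)=\sum_lb_lg^*(2(u-l)).\tag{9}$$

Taking $u=0$ confirms that both densities integrate to 1. The bumps of $f^*$ have disjoint supports. Hence, if $f'$ corresponds to $b'$,

$$\psi\gtrsim a_l\ \text{ and }\ 0\le f^*\le b_l\ \text{ on }[l-\tfrac12,l+\tfrac12],\qquad\|f-f'\|^2\asymp\sum_l(b_l-b_l')^2.\tag{10}$$

Let $\mathbb P_{a,b}$ be the law of $Y_1\in\mathbb R^J$. Write $\mathbb P_0=\mathbb P_{1,1}$ and $\Lambda_{a,b}=d\mathbb P_{a,b}/d\mathbb P_0$. Put $K=|c|+\sum_j|x_j|$.

**Lemma 5.1.** *The functions $y\mapsto e^{\mathrm in\cdot y}$, $n\in\mathbb Z^J$, are orthonormal in $\mathbb L^2(\mathbb P_0)$, and*

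$$\Lambda_{a,b}(y)=\sum_{n\in\mathbb Z^J}\sum_{l\in\mathbb Z}\Big(b_l\prod_ja_{n_j}\Big)e^{\mathrm in\cdot y}H_y(lc-X^\top n).\tag{11}$$

*Here $H_y$ does not depend on $(a,b)$, $|H_y|\le1=H_y(0)$, and $H_y(v)=0$ for $|v|>K$. The Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(\mathbb P_{a,b},\mathbb P_{a',b'})\le2^{J+1}\|\Lambda_{a,b}-\Lambda_{a',b'}\|_{\mathbb L^2(\mathbb P_0)}^2.\tag{12}$$

*Proof.* We have $\mathbb E_0e^{\mathrm in\cdot Y_1}=h^*(X^\top n)\prod_jg^*(n_j)=\mathbb 1_{\{n=0\}}$, which gives orthonormality. Let $G_y(\theta)=h(\theta)\prod_jg(y_j-x_j\cdot\theta)$. The density of $\mathbb P_0$ is $G_y^*(0)>0$, and

$$\Lambda_{a,b}(y)=\frac1{G_y^*(0)}\int G_y(\theta)\,b(c\cdot\theta)\prod_ja(y_j-x_j\cdot\theta)\,d\theta\ \ge\ 2^{-J-1}.$$

This lower bound and $\mathrm{KL}\le\chi^2$ give (12). Expanding $a$ and $b$ gives (11) with $H_y=G_y^*/G_y^*(0)$. Finally, Fourier inversion of each factor $g$ yields

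$$G_y^*(v)=(2\pi)^{-J}\int_{[-1,1]^J}h^*(v+X^\top u)\,e^{-\mathrm iu\cdot y}\prod_jg^*(u_j)\,du.$$

This vanishes for $|v|>K$, because $h^*$ is supported in the ball of radius $|c|$. □

**Enforcing (A2).** The function $\psi$ in (9) has zeros. In both lower bounds, the error density actually used is $(1-N^{-2})ga+N^{-2}\phi$, with $\phi$ the standard Gaussian density. It is symmetric, and its Fourier transform is positive and lies between $\psi/2$ and $\psi+e^{-u^2/2}$. In particular (10) still holds.

This modification moves the law of the whole sample by at most $J/N$ in total variation, so it changes the error probability of any test by at most $J/N$. We may therefore compute divergences and apply Lemma A.2 before making it.

### 5.4. Proof of Theorem 4.1.

Proposition 2.1 and $\psi\le1$ show that every $P\ge2r$ is attainable. Now fix $P<2\min(r,q^\sharp)$. Throughout, $\eta^\infty=0$.

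**Two hypotheses.** The times are distinct, so any two rows of $X$ are linearly independent. Choose an integer $R\ge K$ such that $|n_ix_i+n_jx_j|\le K$ with $i\ne j$ forces $|n_i|,|n_j|\le R$. Then fix an integer $\lambda>R+K$, large in terms of the design only.

Let $0<\zeta\le\eta$ and $\rho>0$ tend to 0 with $N$. For $\omega\in\{1,2\}$, set $a_0=b_0=1$ and

$$a_n=\begin{cases}\zeta,&1\le|n|\le R,\\\omega\zeta,&R<|n|<\lambda,\\\omega\eta,&|n|=\lambda,\end{cases}\qquad b_{\pm\lambda}=\omega^{-p}\rho.$$

All other coefficients are zero. For large $N$ these polynomials are admissible. The coefficients of size $\zeta$ serve to keep the second term of (2) small.

**Distance between the likelihood ratios.** Denote them by $\Lambda_1,\Lambda_2$. We claim that

$$\sup_y|\Lambda_1(y)-\Lambda_2(y)|\lesssim\eta^r+\rho\eta^q+\eta^{p-1}\zeta^2.\tag{13}$$

The number of nonzero terms in (11) is bounded. Each has $l=\sigma\lambda$ with $\sigma\in\{-1,0,1\}$, and

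$$|X^\top n-\sigma\lambda c|\le K.\tag{14}$$

Its coefficient depends on $\omega$ only through the factor $\omega^{\nu-p|\sigma|}$, where $\nu=\#\{j:|n_j|>R\}$. The term therefore cancels in $\Lambda_1-\Lambda_2$ if $\nu=p|\sigma|$. Call $n_j$ *intermediate* if $0<|n_j|<\lambda$.

• *At most one coordinate is intermediate.* The first component of $c$ is 0 or 1, so (14) puts $\sum_jn_j$ within $K$ of $\lambda\mathbb Z$. The intermediate coordinate, if there is one, is then within $K$ of $0$ or $\pm\lambda$. Thus $|n-\lambda s|\le K$ for some $s\in\{-1,0,1\}^J$, and $\nu=|s|$.

By (14), $\lambda|X^\top s-\sigma c|$ is bounded independently of $\lambda$. There are finitely many pairs $(s,\sigma)$, so $X^\top s=\sigma c$ if $\lambda$ is large enough. When $\sigma=0$, either $s=0$ and the term cancels, or $|s|\ge r$ and it is $O(\eta^r)$. When $\sigma\ne0$, either $|s|=p$ and the term cancels, or $|s|\ge q$ and it is $O(\rho\eta^q)$.

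• *At least two coordinates are intermediate.* The term is $O(\zeta^2)$, which is enough if $p=1$. It is $O(\eta\zeta^2)$ if a third coordinate is nonzero.

There remains the case $p=2$ with exactly two nonzero coordinates $n_i,n_j$. If $\sigma=0$, then $\nu=0$ by the choice of $R$. If $\sigma\ne0$, then (14) gives $|n_i+n_j|\le K$ and $|n_it_i+n_jt_j|\ge\lambda\Delta-K$. For large $\lambda$ this forces $|n_i|,|n_j|>R$, so $\nu=2$. The term cancels in both cases, and (13) is proved.

**Choice of the parameters.** Pick $\mu$ with $\max(P/2,3)<\mu<\min(r,q^\sharp)$. Let $w=2$ for the slope and $w=\mu$ for the intercept. The inequality $\mu<q^\sharp$ says that $\mu-q<w/2$. Pick $d$ with $(\mu-q)_+<d<w/2$, and set

$$\eta=N^{-1/(2\mu)},\qquad\rho=\eta^d,\qquad\zeta^2=\eta^{\mu+1-p}/\log N.$$

Then $\zeta\le\eta$ for large $N$, and the right-hand side of (13) is $o(\eta^\mu)=o(N^{-1/2})$. By (12), the divergence between the two samples tends to 0. By (10) and Lemma A.2, every estimator has risk $\gtrsim\rho^2$ under one of the two laws.

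Take $m=\lambda+1/2$. Under both laws $f^*$ vanishes outside $[-m,m]$, and (10) gives

$$B_P(N,m)\lesssim\frac1{N\zeta^{2p}}+\frac{\rho^2}{N\eta^P}=\rho^2\big(\eta^{w-2d}(\log N)^p+\eta^{2\mu-P}\big).$$

Both exponents of $\eta$ are positive. Hence $N^\iota B_P(N,m)=o(\rho^2)$ for some $\iota>0$, and $P$ is not attainable. □

### 5.5. Proof of Theorem 4.2: upper bounds.

Put $D'=\min(2r\gamma,D_q)$. Since $D_p<D_q$, we have $D=\max(D_p,D')$. For $0<x\le1$ and $j>0$, (8) gives

$$\int_{\{\psi\le x\}}|f^*|^2\le Lx^{2\delta/\gamma},\qquad\int_{\{\psi\ge x\}}\psi^{-2j}\le Lx^{-2j-1/\gamma}.\tag{15}$$

Splitting the integral at the level $x=z^{\gamma/D_j}$, we get

$$\int\min(|f^*|^2,z\psi^{-2j})\le2Lz^{2\delta/D_j},\qquad0<z\le1.\tag{16}$$

We now bound $\int Q_N$. It is always at most $L$. If $q<\infty$, it is at most $2LN^{-2\delta/D_q}$ by (16). If $r<\infty$, the inequality $\min(1,y)\le y^\vartheta$ with $\vartheta=\min(1,\delta/(r\gamma))$ bounds it by $LN^{-\vartheta}$. Altogether,

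$$\int Q_N\lesssim N^{-1}+N^{-2\delta/D'}.\tag{17}$$

Take $\kappa\ge1/(2\tau)$, so that $\int_{|u|>N^\kappa}|f^*|^2\le L/N$. By (7), (16) and (17),

$$\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2\lesssim(\log N/N)^{2\delta/D_p}+N^{-2\delta/D'}.$$

This is the stated rate when $2r\gamma\ge D_p$.

Suppose that $2r\gamma<D_p$, and let $x_N=N^{-\gamma/D_p}$. Then $x_N^r\ge z_N$ for large $N$. Keep $\tilde f^*(u)$ when $|u|\le N^\kappa$ and $|\hat\varphi_0(u)|\ge2x_N^r$, and use 0 otherwise. On the event $|\hat\varphi_0-\varphi_0|\le z_N$, a kept frequency has $\psi\ge x_N$, and a discarded one in $[-N^\kappa,N^\kappa]$ has $\psi\le3x_N$. As in Section 5.2, the risk is at most a multiple of

$$\frac1N\int_{\{\psi\ge x_N\}}\psi^{-2p}+\int Q_N+\int_{\{\psi\le3x_N\}}|f^*|^2+\frac1N.$$

By (15) and (17), this is $O(N^{-2\delta/D_p})$.

For known noise and any design, use $\hat\varphi_1\psi^{-p}\mathbb 1_{\{\psi\ge x_N\}}$. Since $\mathbb E|\hat\varphi_1-\varphi_1|^2\le1/N$, (15) gives $\mathcal R_N^0\lesssim N^{-2\delta/D_p}$. □

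### 5.6. Proof of Theorem 4.2: lower bounds.

We now perturb many frequencies, chosen so that they do not interact. Let $\mathcal V$ be the finite set of nonzero vectors $X^\top s-\sigma c$, with $s\in\{-1,0,1\}^J$ and $\sigma\in\{-1,0,1\}$. Call a finite family of nonnegative integers $(\lambda_i)$ *free* if

$$\Big|\sum_{i\in I}\lambda_iv_i\Big|>K\quad\text{whenever }1\le|I|\le J+1\text{ and all }v_i\in\mathcal V.\tag{18}$$

This is a variant of the dissociated sets of harmonic analysis. Since $\pm c\in\mathcal V$, the members of a free family are nonzero and distinct.

For an integer $M$, put $\eta=M^{-\gamma}$ and $\rho=M^{-\delta-1/2}$. Consider

$$a(x)=1+2\sum_{i=1}^M\eta_i\cos\lambda_ix,\qquad b(x)=1+2\sum_{i=1}^M\rho_i\cos\lambda_ix,\tag{19}$$

with $\eta\le\eta_i\le2\eta$ and $0\le\rho_i\le2\rho$.

**Lemma 5.2.** *Let $(a,b)$ and $(a',b')$ be admissible pairs of the form (19), each with free frequencies. Then $\mathrm{KL}(\mathbb P_{a,b},\mathbb P_{a',b'})$ is at most a constant times*

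- *(a) $M\rho^2\eta^{2p}$, if $a=a'$;*
- *(b) $M(\eta^{2r}+\rho^2\eta^{2q})$, if the two pairs have the same $\lambda_i$ and the same products $\rho_i\eta_i^p$;*
- *(c) $M(\eta^{2r}+\rho^2\eta^{2p})$, in all cases.*

*Proof.* Take a term of (11) with a nonzero coefficient. We can write uniquely $n=\sum_i\lambda_is^i$, where the $s^i\in\{-1,0,1\}^J$ have disjoint supports. Likewise $l=\sum_i\sigma_i\lambda_i$, where $\sigma_i\in\{-1,0,1\}$ is nonzero for at most one $i$. The sum

$$X^\top n-lc=\sum_i\lambda_i(X^\top s^i-\sigma_ic)$$

has at most $J+1$ nonzero summands. By (18), the factor $H_y$ is 1 if all summands vanish, and 0 otherwise. In the surviving terms $n$ determines $l$, so these terms are orthogonal.

Call $s^i$ a *null block* if $s^i\in S(0)$, and a *signal block* if $s^i\in S(c)\cup S(-c)$. Give a null block the weight $\eta_i^{|s^i|}$ and a signal block the weight $\rho_i\eta_i^{|s^i|}$. A surviving term consists of at most $J$ blocks, of which at most one is a signal block. Its coefficient is the product of their weights.

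Let $E_0$ and $E_1$ be the sums of the squared weights of all null blocks and of all signal blocks, over all $i$. Then $E_0\lesssim M\eta^{2r}\le1$ and $E_1\lesssim M\rho^2\eta^{2p}\le1$. Orthogonality gives the following bounds on squared $\mathbb L^2(\mathbb P_0)$ norms.

1. Terms containing a null block contribute at most $E_0(1+E_0)^J(1+E_1)\lesssim M\eta^{2r}$.
2. Terms containing a signal block contribute at most $E_1(1+E_0)^J\lesssim M\rho^2\eta^{2p}$.
3. Terms made of a single signal block of length at least $q$ contribute $\lesssim M\rho^2\eta^{2q}$.

Terms outside group 2 depend only on $a$. Terms outside groups 1 and 3 depend only on the $\lambda_i$ and the $\rho_i\eta_i^p$. The only term outside groups 1 and 2 is the constant 1. With (12), these three facts give (a), (b) and (c). □

**Three families.** Fix $\iota>0$ with $(1+\iota)(J+1)\tau\le\delta$. Hypotheses are indexed by words $\omega\in\{1,\dots,F\}^M$.

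- (a) $F=2$ and $(\eta_i,\rho_i)=(\eta,\omega_i\rho)$. The frequencies do not depend on $\omega$.
- (b) $F=2$ and $(\eta_i,\rho_i)=(\omega_i\eta,\omega_i^{-p}\rho)$. The frequencies do not depend on $\omega$.
- (c) $F=\lceil M^\iota\rceil$ and $(\eta_i,\rho_i)=(\eta,\rho)$. The $i$th frequency is the entry $\lambda_{i,\omega_i}$ of an $M\times F$ array.

**Lemma 5.3.** *For large $M$, in each family, the frequencies can be chosen to form a free family bounded by $CM^{(1+\iota)(J+1)}$, in such a way that $a$ and $b$ are admissible for at least half of the words.*

*Proof.* Since $\delta>1/2$, we have $b\ge1-4M\rho\ge1/2$ for large $M$.

Draw all frequencies independently with the law of $|Z-Z'|$, where $Z,Z'$ are independent and uniform on $\{1,\dots,R\}$ and $R=C_0(MF)^{J+1}$. Each value has probability at most $2/R$. There are $O((MF)^{J+1})$ constraints in (18). Given the other frequencies, violating a constraint confines one frequency to a bounded number of values. For a large integer $C_0$, the family is thus free with probability at least $3/4$.

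Fix $\omega$. For every $x$ we have $\mathbb E\cos\lambda_ix=|\mathbb Ee^{\mathrm iZx}|^2\ge0$. Lemma A.1 therefore gives

$$\mathbb P(a(x)<3/4)\le\exp(-M^{2\gamma-1}/512).$$

The function $a$ is $2\pi$-periodic and $4MR$-Lipschitz. Since $\gamma>1/2$, a union bound over a grid of $O(MR)$ points gives $\mathbb P(\min a<1/2)\le1/4$ for large $M$. By Markov's inequality, at least half of the words are admissible with probability at least $1/2$. This event intersects the event that the family is free. □

**Separation.** A Hamming ball of radius $M/8$ contains at most $F^{M/8}\sum_{j\le M/8}\binom Mj\le F^{M/8}2^{0.55M}\le F^{3M/4}$ words. A greedy choice gives at least $F^{M/4}/2$ admissible words at mutual distances larger than $M/8$. By (10), their targets satisfy

$$\|f_\omega-f_{\omega'}\|^2\gtrsim M\rho^2=M^{-2\delta}.\tag{20}$$

**Membership in the class.** We check (8) after enforcing (A2). By (10), the first integral is $\lesssim1+M\rho^2\eta^{-2\delta/\gamma}=2$. The last integral is $\lesssim1+M^{-2\delta+2\tau(1+\iota)(J+1)}\le2$.

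Outside $[-1,1]$, the function $\psi$ of (9) is at most $4\eta$ and is supported on a set of measure at most $4M$. After the modification we therefore have, using $M=\eta^{-1/\gamma}$,

$$\operatorname{Leb}\{\psi\ge x\}\le2+4M\,\mathbb 1_{\{x\le8\eta\}}+2\sqrt{2\log(2/x)}\lesssim x^{-1/\gamma}.$$

So (8) holds with some fixed $L_0$ in place of $L$. Multiplying all random effects and errors by a constant $A\ge1$ divides each quantity in (8) by at least $A$. It divides the squared distances (20) by $A$ and leaves divergences unchanged. Taking $A=\max(1,L_0/L)$ places all the hypotheses in $\mathcal P$.

**Conclusion.** Note that $\rho^2\eta^{2j}=M^{-D_j}$ and $\eta^{2r}=M^{-2r\gamma}$. We use family (c) only when $2r\gamma=D_p$. By Lemma 5.2, the divergences between samples of size $N$ are $\lesssim NM^{1-D_p}$ in (a) and (c), and $\lesssim NM^{1-D'}$ in (b). Choose, for (a), (b) and (c) respectively,

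$$M=\lceil C_1N^{1/D_p}\rceil,\qquad M=\lceil C_1N^{1/D'}\rceil,\qquad M=\lceil C_1(N/\log N)^{1/D_p}\rceil.$$

If $D'=\infty$, then in (b) the divergences are zero and $M$ is a large constant. In (c), $\log F\gtrsim\log N$. For large $C_1$ the divergences are thus at most $(M\log F)/16$ in all three families, while the logarithm of the number of hypotheses is at least $(M\log F)/4-\log2$.

By Lemma A.2, every test errs with probability at least $1/2-J/N$ under some hypothesis. By (20), the maximal risk of every estimator is $\gtrsim M^{-2\delta}$.

Family (a) has a single error density, so it gives $\mathcal R_N\ge\mathcal R_N^0\gtrsim N^{-2\delta/D_p}$. Family (b) gives $\mathcal R_N\gtrsim N^{-2\delta/D'}$. Together they give $\mathcal R_N\gtrsim N^{-2\delta/D}$. When $2r\gamma=D_p$, family (c) gives $\mathcal R_N\gtrsim(N/\log N)^{-2\delta/D}$. □

## Appendix A.

The following classical results can be found in Tsybakov (2009).

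**Lemma A.1** (Hoeffding). *If $W_1,\dots,W_n$ are independent with values in $[-w,w]$, then for $x>0$*

$$\mathbb P\Big(\sum_i(W_i-\mathbb EW_i)\le-x\Big)\le e^{-x^2/(2nw^2)}.$$

*Applied to real and imaginary parts, this gives $\mathbb P(|\hat\varphi_l(u)-\varphi_l(u)|>z)\le4e^{-Nz^2/4}$.*

**Lemma A.2** (Fano, Le Cam). *Consider $H\ge2$ laws whose pairwise Kullback–Leibler divergences are at most $\mathcal K$. Any test errs under one of them with probability at least $1-(\mathcal K+\log2)/\log H$. If $H=2$, the bound $(1-\sqrt{\mathcal K/2})/2$ also holds. If the targets are at mutual distances at least $2\varrho$, the maximal quadratic risk of any estimator is at least $\varrho^2$ times the minimax error probability of testing.*
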